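\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\LF}{\ensuremath{\mathsf{LF}}}
\newcommand{\LLFP}{\ensuremath{\mathsf{LLF}_{\mathcal P}}}
\newcommand{\CLLFP}{\ensuremath{\mathsf{CLLF}_{\mathcal P}}}
\newcommand{\LP}{\ensuremath{\mathsf{LLF}^{+}_{\mathcal P}}}
\newcommand{\CP}{\ensuremath{\mathsf{CLLF}^{+}_{\mathcal P}}}
\newcommand{\PP}{\mathcal P}
\newcommand{\LL}{\mathcal L}
\newcommand{\UU}{\mathcal U}
\newcommand{\Type}{\mathsf{type}}
\newcommand{\Kind}{\mathsf{kind}}
\newcommand{\sig}{\mathsf{sig}}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\Dom}{\mathsf{Dom}}
\newcommand{\of}{{:}}
\newcommand{\chk}{\Leftarrow}
\newcommand{\syn}{\Rightarrow}
\newcommand{\rn}[1]{\ensuremath{(\mathit{#1})}}
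\newcommand{\Rule}[3]{\dfrac{#2}{#3}\;\rn{#1}}

\title{Transitivity without Composition:\\
a Short Metatheory for a Corrected Canonical LF with \emph{Locks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The metatheory of \CLLFP, the canonical \LF\ with locks of Honsell,
Liquori, Maksimovi\'c and Scagnetto, rests on \emph{Transitivity}: for
well-behaved predicates, hereditary substitution is defined on
well-typed terms and preserves typing. We show that this statement is
false for the rules published in 2015. We prove all of its clauses for
a corrected system, in which the body of a lock may assume the
constraint of the lock, and well-behavedness refers to the corrected
typing. The proof needs only one nested induction, together with the
untyped Church--Rosser theorem. It uses no composition lemma for
hereditary substitutions. For the corrected system we also obtain
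decidability of typing, if the predicates are decidable. For
well-behaved, matching predicates we obtain soundness and
correspondence with respect to the non-canonical system, corrected in
the same way.
\end{abstract}

\section{Introduction}\label{sec:intro}

Honsell, Liquori, Maksimovi\'c and Scagnetto
\cite{HLMS15,HLMS17,HLMS18} have extended the Logical Framework \LF\
\cite{HHP93} so that a derivation can rely on an external tool. A term
of \emph{lock type} $\LL^{\PP}_{N,\sigma}[\rho]$ yields a term of type
$\rho$ once an oracle confirms the constraint
$\PP(\Gamma\vdash_\Sigma N\chk\sigma)$. Their system \CLLFP\
\cite{HLMS15} is in the \emph{canonical} style of \cite{WCPW02,HL07},
where only normal terms can be written and substitution normalizes as
it proceeds. The main theorem about such a system is that this
\emph{hereditary} substitution succeeds on well-typed terms and
preserves typing. This is the Transitivity Theorem
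\cite[Theorem~2.5]{HLMS15}, whose proof is referred there to the
pattern of Harper and Licata \cite{HL07}.

The difficulty lies in the application rule. Writing $[Q/y]$ for
hereditary substitution, indexed by a simple type, and $\{Q/y\}$ for
ordinary substitution, the rule is
\[
\Rule{App}{\Gamma\vdash R\syn\Pi y\of D.U\qquad \Gamma\vdash Q\chk D
\qquad U[Q/y]_{D^-}=V}{\Gamma\vdash R\,Q\syn V}.
\]
To push a second substitution through it, one must show that this
substitution is defined on $V$, that the substitution for $y$ is still
defined afterwards, and that the results agree. The induction
hypotheses do not give this: $V$ is not the subject of a premise, and
$D^-$ may be arbitrarily large. The usual proof therefore begins with a
three-part \emph{composition lemma} \cite[Lemma~2.4]{HLMS15}, which has
a nested induction of its own.

We avoid that lemma by \emph{checking} the result type instead of
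computing it:
\[
\Rule{App^*}{\Gamma\Vdash R\syn\Pi y\of D.U\qquad \Gamma\Vdash Q\chk D
\qquad \Gamma\Vdash V\chk s\qquad U\{Q/y\}=_\beta V}
{\Gamma\Vdash R\,Q\syn V},
\]
where $s$ is $\Type$ or $\Kind$. Now $V$ is the subject of a premise,
so the induction hypothesis applies to it, and the side condition is
plainly stable under substitution. Transitivity for $\Vdash$ follows by
a direct induction, and it implies in turn that the two rules derive
the same judgements.

The theorem itself needs a correction. \emph{For the rules printed in
\cite{HLMS15}, Transitivity is false}, even for the empty predicate,
and so is the Correspondence Theorem
(Theorem~\ref{thm:counter} below). The fault is in the rules that
release a term under an enclosing lock without calling the oracle. We
replace them by the discipline that M\"uller and Rabe \cite{MR19} use
in their implementation of locks: a lock adds its constraint to the
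context, and an unlock either finds the constraint there or calls the
oracle. We call the resulting system \CP. For it we prove all four
clauses of Transitivity, for arbitrary signatures and arbitrary
well-behaved predicates. Well-behavedness consists of the closure
conditions of \cite{HLMS15}, now read over the judgements of \CP. For
such predicates, every judgement of \CLLFP\ remains derivable
(Theorem~\ref{thm:incl}). The simplification does not depend on the
correction: with locks omitted, our argument proves the substitution
theorem of canonical \LF.

Section~\ref{sec:canonical} presents \CP\ and proves Transitivity,
followed by Decidability, Soundness and Correspondence.
Section~\ref{sec:printed}, on which those proofs do not depend, contains
the counterexample and the comparison with \CLLFP. Earlier work is
discussed in Section~\ref{sec:related}.

\section{The Canonical System \CP}\label{sec:canonical}

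\subsection{Syntax and Type System for \CP}

The syntax is given in Figure~\ref{fig:syntax}. We call all of its
terms \emph{canonical}. We collect the indices of a lock in a
\emph{key} $k=\PP\langle N,\sigma\rangle$ and, following the analogy of
\cite{HLMS17}, write locks as binders and unlocks as applications:
\[
\LL^{\PP}_{N,\sigma}[\rho]=\Pi y\of k.\rho,\qquad
\LL^{\PP}_{N,\sigma}[M]=\lambda y\of k.M,\qquad
\UU^{\PP}_{N,\sigma}[A]=A\,k .
\]
A variable declared with a key is a dummy and has no occurrences. Thus
kinds, families and objects are those of \cite{HLMS15} in another
notation. What is new is that contexts may contain keys.

\begin{figure}[t]
\[
\begin{array}{rcll@{\qquad}rcll}
K&::=&\Type\mid\Pi x\of\sigma.K&\textit{Kinds}&
k&::=&\PP\langle N,\sigma\rangle&\textit{Keys}\\
\alpha&::=&a\mid\alpha\,M&\textit{Atomic Families}&
D,E&::=&\sigma\mid k&\textit{Domains}\\
\sigma,\tau,\rho&::=&\alpha\mid\Pi x\of D.\sigma&\textit{Families}&
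Q&::=&M\mid k&\textit{Arguments}\\
A&::=&c\mid x\mid A\,Q&\textit{Atomic Objects}&
\Gamma,\Delta&::=&\emptyset\mid\Gamma,x\of D&\textit{Contexts}\\
M,N&::=&A\mid\lambda x\of D.M&\textit{Objects}&
\Sigma&::=&\emptyset\mid\Sigma,a\of K\mid\Sigma,c\of\sigma&\textit{Signatures}
\end{array}
\]
\caption{Syntax of \CP}\label{fig:syntax}
\end{figure}

\begin{figure}[t]
\small
\begin{gather*}
\Rule{S{\cdot}Empty}{}{\emptyset\ \sig}\qquad
\Rule{S{\cdot}Decl}{\Sigma\ \sig\qquad\emptyset\vdash_\Sigma U\chk s\qquad
h\notin\Dom(\Sigma)}{\Sigma,h\of U\ \sig}\\[2mm]
\Rule{C{\cdot}Empty}{\Sigma\ \sig}{\emptyset\vdash_\Sigma\ok}\qquad
\Rule{C{\cdot}Decl}{\Gamma\vdash\ok\qquad\Gamma\vdash D\chk\Type\qquad
x\notin\Dom(\Gamma)}{\Gamma,x\of D\vdash\ok}\\[2mm]
\Rule{Type}{\Gamma\vdash\ok}{\Gamma\vdash\Type\chk\Kind}\qquad
\Rule{Head}{\Gamma\vdash\ok\qquad h\of U\in\Sigma,\Gamma\qquad
U\text{ not a key}}{\Gamma\vdash h\syn U}\\[2mm]
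\Rule{Pi}{\Gamma,x\of D\vdash U\chk s}{\Gamma\vdash\Pi x\of D.U\chk s}\qquad
\Rule{Abs}{\Gamma,x\of D\vdash M\chk\tau}
{\Gamma\vdash\lambda x\of D.M\chk\Pi x\of D.\tau}\\[2mm]
\Rule{App}{\Gamma\vdash R\syn\Pi y\of D.U\qquad\Gamma\vdash Q\chk D\qquad
U[Q/y]_{D^-}=V}{\Gamma\vdash R\,Q\syn V}\\[2mm]
\Rule{Atom}{\Gamma\vdash R\syn U\qquad U\text{ is $\Type$ or an atomic family}}
{\Gamma\vdash R\chk U}\qquad
\Rule{Key}{\Gamma\vdash\sigma\chk\Type\qquad\Gamma\vdash N\chk\sigma}
{\Gamma\vdash\PP\langle N,\sigma\rangle\chk\Type}\\[2mm]
\Rule{Open}{k=\PP\langle N,\sigma\rangle\qquad\Gamma\vdash k\chk\Type\qquad
\PP(\Gamma\vdash_\Sigma N\chk\sigma)\ \text{ or }\ y\of k\in\Gamma
\text{ for some }y}{\Gamma\vdash k\chk k}
\end{gather*}
\caption{The \CP\ Type System}\label{fig:rules}
\end{figure}

The type system is given in Figure~\ref{fig:rules}. There $h$ is a
constant or a variable, $R$ is an atomic family or object, and
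$s\in\{\Type,\Kind\}$. All instances of the rules must respect the
grammar. The judgements are $\Sigma\ \sig$ and $\Gamma\vdash_\Sigma J$,
where $J$ is $\ok$ (the context is valid), $R\syn U$ (synthesis), or
$T\chk U$ (checking). We usually omit $\Sigma$. The formation
judgements for kinds and families become $K\chk\Kind$ and
$\sigma\chk\Type$. For a key, $k\chk\Type$ says that $k$ is well formed,
and $k\chk k$ that it may be used. We follow Barendregt's variable
convention, so predicates are taken to be invariant under renaming. A
predicate given only on contexts without keys, as in \cite{HLMS15}, is
applied by ignoring the keys.

We say that $Q$ \emph{fits} $D$ if $Q$ is an object and $D$ a family,
or if both are the same key. By inspection of the rules, $Q$ fits $D$
whenever $Q\chk D$ is derivable.

The \emph{erasure} of a domain to a simple type is defined by
\[
(a\,M_1\cdots M_n)^-=a,\qquad \PP\langle N,\sigma\rangle^-=\PP,\qquad
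(\Pi y\of D.\tau)^-=D^-\to\tau^- .
\]
The \emph{hereditary substitution} $T'=T[Q_0/x_0]_\theta$, where
$\theta$ is a simple type, is a partial operation on terms and contexts.
It fixes constants and the variables other than $x_0$, and it commutes
with all constructors, except on atomic objects with head $x_0$. On
these it also returns a simple type:
\[
x_0'=Q_0:\theta,\qquad
(A\,Q)'=M[Q'/y]_{\theta_1}:\theta_2
\quad\text{if }A'=\lambda y\of D.M:\theta_1\to\theta_2
\text{ and $Q'$ fits $D$.}
\]
A key is substituted only for a dummy, so for keys the second clause
cancels an unlock against the matching lock. The returned type is always
a subexpression of $\theta$. Hence $\theta_1$ is smaller than $\theta$,
and the recursion on $(\theta,T)$ terminates, with a unique result or
with failure.\footnote{This is the operation of
\cite[Figures~3--5]{HLMS15} with two adjustments. We substitute in the
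annotation of a $\lambda$, which we treat as a family throughout, and
erasure forgets the subscripts of a lock. In the printed version both
places can retain a variable that has been substituted away. Neither
point affects the counterexample of Section~\ref{sec:printed}.}

\subsection{The Metatheory of \CP}

The following conditions are those of \cite[Definition~2.1]{HLMS15}.
They now range over the valid contexts and typable arguments of \CP,
including those that rely on a declared key. Inclusion means inclusion
of sets of declarations.

\begin{definition}[Well-behaved predicates]\label{def:wb}
The predicates are \emph{well-behaved} if
$\PP(\Gamma\vdash_\Sigma N\chk\sigma)$ always implies:
\begin{enumerate}
\item $\PP(\Gamma\vdash_\Omega N\chk\sigma)$, if $\Sigma\subseteq\Omega$
are valid signatures, and $\PP(\Delta\vdash_\Sigma N\chk\sigma)$, if
$\Gamma\subseteq\Delta$ are valid contexts;
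\item $\PP(\Gamma_0,\Delta'\vdash_\Sigma N'\chk\sigma')$, if
$\Gamma=\Gamma_0,x\of D,\Delta$ and $\Gamma_0\vdash_\Sigma Q\chk D$, and
the results $\Delta',N',\sigma'$ of applying $[Q/x]_{D^-}$ to
$\Delta,N,\sigma$ are defined.
\end{enumerate}
\end{definition}

We start with two untyped facts. \emph{Raw terms} are built freely from
variables and constants by application, $\lambda$ and $\Pi$. A key
counts as the constant $\PP$ applied to two terms. A $\beta$-step
replaces any subterm $(\lambda y\of D.M)\,Q$ by $M\{Q/y\}$. It is a
$\beta\LL$-step if $Q$ fits $D$. Ordinary substitution respects
$=_\beta$ in both arguments and satisfies
\begin{equation}\label{eq:subst}
T\{Q/y\}\{Q_0/x_0\}=T\{Q_0/x_0\}\{Q\{Q_0/x_0\}/y\}
\qquad(y\neq x_0,\ y\text{ not free in }Q_0).
\end{equation}

\begin{lemma}[Church--Rosser]\label{lem:cr}
Convertible raw terms have a common $\beta$-reduct. In particular,
convertible canonical terms are identical.
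\end{lemma}
\begin{proof}
We recall Takahashi's argument \cite{Tak95}. Let $\Rrightarrow$ be the
least reflexive relation that is compatible with all constructors and
has $(\lambda y\of D.M)\,Q\Rrightarrow M_1\{Q_1/y\}$ whenever
$M\Rrightarrow M_1$ and $Q\Rrightarrow Q_1$. By induction on
$T\Rrightarrow T_1$, using \eqref{eq:subst}, $Q\Rrightarrow Q_1$ implies
$T\{Q/y\}\Rrightarrow T_1\{Q_1/y\}$. Define
$((\lambda y\of D.M)\,Q)^\circ=M^\circ\{Q^\circ/y\}$, and let
$(\cdot)^\circ$ commute with the constructors otherwise. Then
$T\Rrightarrow T_1$ implies $T_1\Rrightarrow T^\circ$, by induction on
$T$. Indeed, if $T$ is a redex, then $T_1$ is either
$(\lambda y\of D_1.M_1)\,Q_1$, which we contract, or $M_1\{Q_1/y\}$, to
which the preceding remark applies. So $\Rrightarrow$ has the diamond
property, and its transitive closure is $\beta$-reduction. Finally,
canonical terms contain no redex.
\end{proof}

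\begin{lemma}[Hereditary substitution reduces]\label{lem:red}
If $T'=T[Q_0/x_0]_\theta$ is defined, then $T\{Q_0/x_0\}$ reduces to
$T'$ by $\beta\LL$-steps, and $(T')^-=T^-$ when $T$ is a domain. If
$x_0$ is not free in $T$, then $T'$ is defined and equals $T$.
\end{lemma}
\begin{proof}
Follow the definition. In the one clause that contracts a redex,
$(A\,Q)\{Q_0/x_0\}$ reduces to $(\lambda y\of D.M)\,Q'$, then to
$M\{Q'/y\}$, and then to $M[Q'/y]_{\theta_1}$. Erasure is unchanged
because it ignores objects.
\end{proof}

Let $\Vdash$ denote derivability with \rn{App} replaced by the rule
\rn{App^*} of the Introduction. All terms in judgements, including $V$,
are still canonical. The predicates are \emph{$\Vdash$-well-behaved} if
Definition~\ref{def:wb} holds with validity and derivability taken in
$\Vdash$. Predicates that are always true are well-behaved in both
senses.

\begin{lemma}[Structural properties]\label{lem:struct}
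Let the predicates be $\Vdash$-well-behaved, and let
$\Gamma\Vdash_\Sigma J$.
\begin{enumerate}
\item Subderivations show that $\Sigma$ and $\Gamma$ are valid and that
each of their declarations is well formed over the preceding ones. The
free variables of $J$ are declared in $\Gamma$.
\item \emph{Weakening.} The judgement remains derivable if $\Sigma$ or
$\Gamma$ is replaced by a valid signature or context that includes it.
\item \emph{Regularity.} If $J$ is $R\syn U$, or $M\chk U$ with $M$ an
object, then $\Gamma\Vdash U\chk s$ for some $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each part is an induction on the height of the derivation, and (1) is
immediate. In (2), oracle premises are preserved by
Definition~\ref{def:wb}(1). Under a binder $x\of D$, part (1) gives a
shorter derivation of $D\chk\Type$, so the larger context can also be
extended by $x\of D$. In (3), \rn{Head} uses (1) and (2), \rn{App^*} has
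the claim as a premise, and \rn{Atom} and \rn{Abs} use the induction
hypothesis, followed by \rn{Pi} in the latter case.
\end{proof}

\begin{lemma}[Substitution]\label{lem:main}
Let the predicates be $\Vdash$-well-behaved, let
$\Gamma\Vdash Q_0\chk D_0$, and write a prime for $[Q_0/x_0]_{D_0^-}$.
If $\Gamma,x_0\of D_0,\Delta\Vdash J$, then the substitution is defined
on $\Delta$ and on the terms of $J$. Moreover:
\begin{enumerate}
\item[(a)] if $J$ is $A\syn\tau$ and $A$ has head $x_0$, then
$\Gamma,\Delta'\Vdash A'\chk\tau'$, and the simple type returned with
$A'$ is $\tau^-$;
\item[(b)] otherwise, $\Gamma,\Delta'\Vdash J'$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use an outer induction on the size of $D_0^-$ and an inner induction
on the derivation of $J$. In each case we first apply the inner
hypothesis to all premises whose context contains $x_0$. Since $x_0$ is
not free in $\Sigma$, $\Gamma$ or $D_0$, we have $D_0'=D_0$, and every
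declaration $h\of U$ with $h\neq x_0$ yields a declaration $h\of U'$ in
$\Sigma,\Gamma,\Delta'$.

\smallskip\noindent\emph{Case} \rn{App^*}. In the context
$\Gamma,\Delta'$ we have $Q'\chk D'$ and $V'\chk s$. In particular, $V'$
is defined. By Lemma~\ref{lem:red} and \eqref{eq:subst},
\begin{equation}\label{eq:key}
U'\{Q'/y\}\;=_\beta\;U\{Q/y\}\{Q_0/x_0\}\;=_\beta\;V\{Q_0/x_0\}
\;=_\beta\;V' .
\end{equation}
If the head of $R$ is not $x_0$, then $R'\syn\Pi y\of D'.U'$, and
\rn{App^*} applies again.

If the head is $x_0$, then $R'\chk\Pi y\of D'.U'$, and the returned type
$D^-\to U^-$ is a subexpression of $D_0^-$. Only \rn{Abs} checks against
a product, so
\[
R'=\lambda y\of D'.M\qquad\text{with}\qquad
\Gamma,\Delta',y\of D'\Vdash M\chk U' .
\]
As $(D')^-=D^-$ is smaller than $D_0^-$, the outer hypothesis gives
\[
\Gamma,\Delta'\Vdash M[Q'/y]_{D^-}\chk U'[Q'/y]_{D^-} .
\]
Since $Q'$ fits $D'$, the subject is $(R\,Q)'$. The classifier is
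convertible to $V'$ by Lemma~\ref{lem:red} and \eqref{eq:key}, so it
equals $V'$ by Lemma~\ref{lem:cr}. The returned type is $U^-$, which
equals $V^-$ because hereditary substitution preserves erasure.

\smallskip\noindent\emph{Case} \rn{Head}. The context $\Gamma,\Delta'$
is valid. If $h=x_0$, weaken $\Gamma\Vdash Q_0\chk D_0$ to it. Otherwise
apply \rn{Head} to $h\of U'$.

\smallskip\noindent\emph{Case} \rn{Atom}. If the head is $x_0$, then (a)
for the premise is the required conclusion. Otherwise apply \rn{Atom}
again.

\smallskip\noindent\emph{Case} \rn{Open}. We have
$\Gamma,\Delta'\Vdash k'\chk\Type$. An oracle premise is preserved by
Definition~\ref{def:wb}(2), and a declaration $y\of k$ with $y\neq x_0$
becomes $y\of k'$. In both cases \rn{Open} applies again. If the
declaration used is $x_0\of k$, then $Q_0=D_0=k=k'$, and we weaken
$\Gamma\Vdash Q_0\chk D_0$.

\smallskip\noindent For \rn{C{\cdot}Decl} with $\Delta$ empty, the
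required conclusion is the first premise. In the remaining cases, namely
\rn{C{\cdot}Decl} with $\Delta$ non-empty, \rn{Type}, \rn{Pi}, \rn{Abs}
and \rn{Key}, apply the same rule again.
\end{proof}

\begin{lemma}[Checking and computing agree]\label{lem:agree}
Every judgement derivable in $\Vdash$ is derivable in $\vdash$. If the
predicates are well-behaved, then they are $\Vdash$-well-behaved, and
the converse also holds.
\end{lemma}
\begin{proof}
For $\Vdash$-well-behaved predicates, regularity, inversion of \rn{Pi}
and Lemma~\ref{lem:main} give:
\begin{equation}\label{eq:res}
\begin{gathered}
\text{if }\Gamma\Vdash R\syn\Pi y\of D.U\text{ and }\Gamma\Vdash Q\chk D,\\
\text{then }U[Q/y]_{D^-}\text{ is defined and }
\Gamma\Vdash U[Q/y]_{D^-}\chk s\text{ for some }s.
\end{gathered}
\end{equation}
Now let the predicates be arbitrary, and consider an instance of
\rn{App^*} in a derivation. Its premises remain derivable if all
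predicates are made always true. Since hereditary substitution never
consults the oracle, \eqref{eq:res} shows that $U[Q/y]_{D^-}$ is
defined. It equals $V$ by Lemmas~\ref{lem:red} and~\ref{lem:cr}. So
every such instance can be replaced by \rn{App}, which proves the first
claim.

It follows that each condition for being $\Vdash$-well-behaved is among
the conditions for being well-behaved. The converse inclusion is then an
induction on derivations: at \rn{App}, the third premise of \rn{App^*}
comes from \eqref{eq:res} and the fourth from Lemma~\ref{lem:red}.
\end{proof}

\begin{theorem}[Transitivity]\label{thm:trans}
In \CP\ with well-behaved predicates, suppose that $\Sigma\ \sig$, that
$\Gamma,x_0\of\rho_0,\Delta$ is valid, and that
$\Gamma\vdash M_0\chk\rho_0$. Write a prime for $[M_0/x_0]_{\rho_0^-}$.
Then:
\begin{enumerate}
\item $\Delta'$ is defined and $\Gamma,\Delta'$ is valid.
\item If $\Gamma,x_0\of\rho_0,\Delta\vdash K\chk\Kind$, then $K'$ is
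defined and $\Gamma,\Delta'\vdash K'\chk\Kind$.
\item If $\Gamma,x_0\of\rho_0,\Delta\vdash\sigma\chk\Type$, then
$\sigma'$ is defined and $\Gamma,\Delta'\vdash\sigma'\chk\Type$.
\item If $\Gamma,x_0\of\rho_0,\Delta\vdash M\chk\sigma$, then $M'$ and
$\sigma'$ are defined and $\Gamma,\Delta'\vdash M'\chk\sigma'$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:agree}, these are instances of
Lemma~\ref{lem:main}(b).
\end{proof}

This completes the main proof. We turn to the counterparts for \CP\ of
the other three metatheorems of \cite[Section~2.2]{HLMS15}.

\begin{theorem}[Decidability of typing]
For decidable predicates, derivability in \CP\ is decidable.
\end{theorem}
\begin{proof}
Read the rules upwards, with the classifier of a synthesis judgement as
output. At most one rule applies to each goal, and its side conditions
are decidable. Consider the total size of the subject, if any, and of
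the classifiers declared in $\Sigma$ and $\Gamma$. In passing to a
premise, either this size decreases, or it is unchanged and the goal
moves forward in the list: $\ok$, $\sig$, $k\chk k$, other checking
judgements, synthesis. So the search terminates.
\end{proof}

The non-canonical system \LP\ is \LLFP\ \cite{HLMS17} with the same
treatment of locks. Its grammar is that of Figure~\ref{fig:syntax}, with
applications $M\,Q$ allowed for every object $M$. Its rules are those of
Figure~\ref{fig:rules} with both arrows replaced by a colon, except that
\rn{Atom} is dropped, \rn{App} allows any object or family $R$ and takes
$V=U\{Q/y\}$, and objects and families $T$ have the further rule
\[
\Rule{Conv}{\Gamma\vdash T:U\qquad\Gamma\vdash V:s\qquad U=_{\beta\LL}V}
{\Gamma\vdash T:V}.
\]
In \cite[Theorems~2.7 and~2.8]{HLMS15}, a predicate is carried from one
system to the other by conjoining it with derivability in the target
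system. Predicates so defined satisfy the implications assumed in the
next two theorems.

\begin{theorem}[Soundness]
Let the predicates of \CP\ be well-behaved. Suppose that
$\PP(\Gamma\vdash N\chk\sigma)$ implies $\PP(\Gamma\vdash N:\sigma)$
whenever $\Gamma\vdash N:\sigma$ is derivable in \LP. Then every
judgement derivable in \CP\ is derivable in \LP, with arrows replaced by
colons.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:agree} we may use induction on a derivation in
$\Vdash$. The rule \rn{App^*} becomes application followed by \rn{Conv}.
Indeed, we have seen that $V=U[Q/y]_{D^-}$, so $U\{Q/y\}=_{\beta\LL}V$
by Lemma~\ref{lem:red}. The rule \rn{Atom} disappears. Every other rule
becomes its namesake, with the hypothesis on predicates used at
\rn{Open}.
\end{proof}

\begin{definition}[Long normal forms]
A term of \LP\ is in \emph{long $\beta\eta$-normal form}, or
\emph{long}, if it is canonical and each occurrence of a declared
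constant or variable has as many arguments, keys included, as its
classifier has leading $\Pi$'s. A signature, context or judgement is
long if all its terms are.
\end{definition}

\begin{theorem}[Correspondence]
Suppose that $\PP(\Gamma\vdash N:\sigma)$ implies
$\PP(\Gamma\vdash N\chk\sigma)$ whenever $\Gamma\vdash N\chk\sigma$ is
derivable in \CP. Then every long judgement derivable in \LP\ is
derivable in \CP, with the colon read as $\chk$, and also as $\syn$ if
the subject is atomic.
\end{theorem}
\begin{proof}
We use induction on derivations in \LP\ with $\Sigma$ and $\Gamma$ long.
For $\Gamma\vdash T:U$ we allow $U$ to be arbitrary and prove:
\begin{enumerate}
\item[(a)] if $T=h\,Q_1\cdots Q_n$ with all $Q_i$ long, then
$\Gamma\vdash T\syn V$ for some $V=_\beta U$;
\item[(b)] if $T$ is long, then $\Gamma\vdash T\chk V$ for some
$V=_\beta U$.
\end{enumerate}
When $U$ is canonical, Lemma~\ref{lem:cr} gives $V=U$, so this suffices.
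For atomic $T$, (b) follows from (a) by \rn{Atom}, because each argument
removes one leading $\Pi$ from the synthesized classifier.

Consider an application with premises $R:\Pi y\of D.U_1$ and $Q:D$. By
(a) and Lemma~\ref{lem:cr}, $R\syn\Pi y\of E.W$ with $E=_\beta D$ and
$W=_\beta U_1$. By (b) and Lemma~\ref{lem:cr}, $Q\chk E$. Applying
Lemma~\ref{lem:agree} and \eqref{eq:res} with always true predicates, we
see that $V=W[Q/y]_{E^-}$ is defined. Then $R\,Q\syn V$ and
$V=_\beta U_1\{Q/y\}$. At \rn{Conv} the induction hypothesis is already
the claim. At every other rule, apply its namesake to the induction
hypotheses, using the hypothesis on predicates at \rn{Open}.
\end{proof}

\section{The Type System \CLLFP}\label{sec:printed}

We now return to the rules of \cite{HLMS15}. For
$k=\PP\langle N,\sigma\rangle$, write $\LL_k$ and $\UU_k$ for the
corresponding lock and unlock. In \CLLFP, contexts contain no keys, the
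rules \rn{Pi}, \rn{Abs} and \rn{App} apply only when $D$ is a family,
and \rn{Key} and \rn{Open} are absent. Locks are governed instead by
\begin{gather*}
\Rule{O{\cdot}Lock}{\Gamma\vdash M\chk\rho\qquad\Gamma\vdash N\chk\sigma}
{\Gamma\vdash\LL_k[M]\chk\LL_k[\rho]}\\[2mm]
\Rule{O{\cdot}Unlock}{\Gamma\vdash A\syn\LL_k[\rho]\qquad
\Gamma\vdash N\chk\sigma\qquad\PP(\Gamma\vdash N\chk\sigma)}
{\Gamma\vdash\UU_k[A]\syn\rho}\\[2mm]
\Rule{O{\cdot}Nested{\cdot}Unlock}
{\Gamma,x\of\tau\vdash\LL_k[M]\chk\LL_k[\rho]\qquad
\Gamma\vdash A\syn\LL_k[\tau]}
{\Gamma\vdash\LL_k[M\{\UU_k[A]/x\}]\chk\LL_k[\rho\{\UU_k[A]/x\}]}
\end{gather*}
and by the analogues of the first and third rules for the judgement
$\LL_k[\rho]\chk\Type$. The printed nested rules use hereditary
substitution. Since $\UU_k[A]$ is atomic, this agrees with ordinary
substitution whenever it is defined, so the rules above include the
printed ones. The results of this section hold under either reading.

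\subsection{A Counterexample}

\begin{theorem}[Failure of Transitivity and Correspondence]
\label{thm:counter}
Let $\PP$ be the empty predicate, which is decidable and well-behaved.
Then clause~4 of \cite[Theorem~2.5]{HLMS15} and clause~7 of
\cite[Theorem~2.8]{HLMS15} fail for \CLLFP.
\end{theorem}
\begin{proof}
All locks and unlocks have the key $\PP\langle c,a\rangle$, which we
omit. Put $\tau=b\,\LL[\UU[z]]$ and take the signature
\[
a:\Type,\quad c:a,\quad b:\LL[a]\to\Type,\quad z:\LL[a],\quad
f:\Pi y\of a.\,b\,\LL[y],\quad g:\tau\to a .
\]
It is valid, because the nested rule derives $\LL[\UU[z]]\chk\LL[a]$
from $y\of a\vdash\LL[y]\chk\LL[a]$. Let
\[
M_0=\LL[f\,\UU[z]],\qquad M=\LL[g\,\UU[w]] .
\]
The nested rule derives $\vdash M_0\chk\LL[\tau]$ from
$y\of a\vdash\LL[f\,y]\chk\LL[b\,\LL[y]]$. It also derives
$w\of\LL[\tau]\vdash M\chk\LL[a]$ from
$w\of\LL[\tau],x\of\tau\vdash\LL[g\,x]\chk\LL[a]$. In all these steps
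the replaced variable has atomic type, so the printed hereditary
substitutions are defined. Substituting $M_0$ hereditarily for $w$ in
$M$ gives $\LL[g\,(f\,\UU[z])]$. However:
\begin{equation}\label{eq:no}
\text{no object of the form }\LL[g\,(f\,N)]
\text{ is typable in any context.}
\end{equation}
To see this, take a shortest derivation typing such an object. Its last
rule is not the nested rule: that rule only replaces a variable by an
unlock, so its first premise would have a subject of the same form.
Hence the last rule is \rn{O{\cdot}Lock}, and $g\,(f\,N)$ is typable.
This requires $N\chk a$ and $b\,\LL[N]=\tau$, so $N=\UU[z]$. But no
unlock synthesizes a type, since $\PP$ is empty. This proves
\eqref{eq:no} and refutes Transitivity.

For Correspondence, add the constants
\[
d:\Pi w\of\LL[\tau].\,\LL[b\,M],\qquad
e:\Pi w\of\LL[\tau].\,(b\,M\to a).
\]
In \LLFP\ the nested rule, called $\rn{O{\cdot}Guarded{\cdot}Unlock}$ in
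\cite{HLMS17}, allows any object in place of $A$. So the family
$\sigma_0=b\,\LL[g\,\UU[M_0]]$ is well formed there, and we have
$d\,M_0:\LL[\sigma_0]$ and $x\of\sigma_0\vdash\LL[e\,M_0\,x]:\LL[a]$.
One more use of the rule gives the long judgement
\[
\vdash\LL[e\,M_0\,\UU[d\,M_0]]:\LL[a].
\]
Suppose that \CLLFP\ derived it. Follow the first premises of nested
rules upwards until \rn{O{\cdot}Lock} is reached. Its premise types an
object $e\,\LL[f\,N]\,N_1$, where $N_1$ is a variable or an unlock. As
$\PP$ is empty, $N_1$ is a variable. The type of $e$ forces its declared
type to be $b\,\LL[g\,(f\,N)]$, which by \eqref{eq:no} cannot be declared
in a valid context.
\end{proof}

The nested rule names $\UU[z]$ by a variable and forgets what that
variable stands for, while the type of $g$ still mentions $\UU[z]$. The
rule \rn{Open} leaves the unlock in place, so no such mismatch arises.

\subsection{Comparison with \CP}

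To recover the nested rules we need one more fact, whose proof is the
usual argument about $\eta$-expansion. By Lemma~\ref{lem:agree},
weakening and regularity are available for $\vdash$.

\begin{lemma}[Replacement]\label{lem:repl}
In \CP\ with well-behaved predicates, let $\Gamma\vdash A\syn\tau$ and
$\Gamma,x\of\tau\vdash T\chk U$, where $T$ is an object or a family.
Then $\Gamma\vdash T\{A/x\}\chk U\{A/x\}$.
\end{lemma}
\begin{proof}
For a raw term $X$ and a domain, not necessarily canonical, put
\[
\eta_\alpha(X)=X,\qquad\eta_k(X)=k,\qquad
\eta_{\Pi y\of E.\rho}(X)=\lambda y\of E.\,\eta_\rho(X\,\eta_E(y)).
\]
Substitution and reduction do not alter the $\Pi$-structure of a domain,
so they commute with expansion. Hence, when $Q$ fits $E$ and
$\rho_1=\rho[Q/y]_{E^-}$ is defined,
\begin{equation}\label{eq:eta}
\eta_{\Pi y\of E.\rho}(X)\,Q=_\beta\eta_{\rho_1}(X\,\eta_E(Q)).
\end{equation}
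We prove the following for all contexts, by induction on $D^-$:
\begin{enumerate}
\item[(i)] if $Q\chk D$, then $\eta_D(Q)=_\beta Q$;
\item[(ii)] if $x\of D$ is declared and $T\chk U$, then
$T\{\eta_D(x)/x\}=_\beta T$;
\item[(iii)] if $A\syn D$, then $\eta_D(A)\chk D$.
\end{enumerate}
They are immediate for atomic families and keys, so let
$D=\Pi y\of E.\rho$. In (i) we have $Q=\lambda y\of E.M$ and
$\eta_D(Q)=_\beta\lambda y\of E.\,\eta_\rho(M\{\eta_E(y)/y\})$. Apply
(ii) for $E$ and (i) for $\rho$. In (ii), each occurrence of $x$ heads a
well-typed subterm $x\,Q_1\cdots Q_n$ of atomic type. By \eqref{eq:eta}
and (i) at the argument types,
$\eta_D(x)\,Q_1\cdots Q_n=_\beta x\,Q_1\cdots Q_n$. Apply this to the
occurrences of $x$, innermost first. In (iii), regularity lets us extend
the context by $y\of E$, and there $\rho\chk\Type$. We have
$\eta_E(y)\chk E$, by (iii) for $E$ or by \rn{Open}. By \eqref{eq:res},
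$A\,\eta_E(y)$ synthesizes a type, which equals $\rho$ by (ii) for $E$
and Lemmas~\ref{lem:red} and~\ref{lem:cr}. Conclude by (iii) for $\rho$
and \rn{Abs}.

Finally, apply Transitivity to $\eta_\tau(A)\chk\tau$. By
Lemma~\ref{lem:red} and (ii),
\[
T[\eta_\tau(A)/x]_{\tau^-}=_\beta T\{\eta_\tau(x)/x\}\{A/x\}
=_\beta T\{A/x\}.
\]
Both ends are canonical, so they are identical. The same holds for $U$,
which is $\Type$ or a well-formed family.
\end{proof}

Call an unlock \emph{guarded} if it lies in the body of a lock with the
same key.

\begin{theorem}[Comparison]\label{thm:incl}
Let the predicates ignore keys and be well-behaved in the sense of
Definition~\ref{def:wb}.
\begin{enumerate}
\item Every judgement derivable in \CLLFP\ is derivable in \CP.
\item Conversely, a judgement in the language of \CLLFP\ that is
derivable in \CP\ is derivable in \CLLFP, provided its signature,
context and subject contain no guarded unlock.
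\end{enumerate}
\end{theorem}
\begin{proof}
(1) We show that the five rules for locks are admissible in \CP. By
regularity, $N\chk\sigma$ implies that $k$ is well formed. So the two
lock rules follow by weakening to $\Gamma,y\of k$, and
\rn{O{\cdot}Unlock} follows from \rn{Open} and \rn{App}.

For the nested rule, regularity applied to $A\syn\LL_k[\tau]$ shows that
$\Gamma,y\of k,x\of\tau$ is valid. Inverting the first premise and
permuting the context gives $\Gamma,y\of k,x\of\tau\vdash M\chk\rho$.
Also $\Gamma,y\of k\vdash A\,k\syn\tau$, by weakening, \rn{Open} and
\rn{App}. Now use Lemma~\ref{lem:repl} and \rn{Abs}. For families, use
\rn{Pi} in place of \rn{Abs}.

(2) Each subject in the derivation is a subterm of the final signature,
context or subject. The keys in its context are those of the locks whose
bodies contain it. Hence every use of \rn{Open} relies on the oracle.
Delete the keys from all contexts. An instance of \rn{App} at a key
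becomes \rn{O{\cdot}Unlock}. An instance of \rn{Pi} or \rn{Abs} at a key
becomes a lock rule, whose premise $N\chk\sigma$ comes from the
subderivation showing that the key is well formed.
\end{proof}

For these predicates, then, the hypotheses of Transitivity in \CLLFP\
imply that all the required substitutions exist and that all the
conclusions hold in \CP. A conclusion holds in \CLLFP\ itself when it
and the signature contain no guarded unlock, and
Theorem~\ref{thm:counter} shows that this proviso cannot simply be
dropped. We make no claim about Decidability or Soundness for the
printed nested rules, and we do not treat the system with witnesses of
\cite[Section~3]{HLMS15}.

\section{Related work}\label{sec:related}

Hereditary substitution is due to Watkins, Cervesato, Pfenning and
Walker \cite{WCPW02}. The induction on a simple type and then on a
derivation in Lemma~\ref{lem:main} is the standard one from that work
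and from \cite{HL07}; see \cite{JM03} for a simply typed relative.
Harper and Licata precede it by their composition lemma. In the more
recent treatment of Nadathur and Southern \cite{NS21}, that lemma
appears as a permutation theorem, proved by induction on the sum of the
sizes of two substitutions and then on a derivation. They also use a
separate system of arity types to show that substitutions are defined.
Our proof needs neither. The existence assertions of the composition
lemma are replaced by the extra premise of \rn{App^*}, and its equation
by \eqref{eq:key} and Church--Rosser. The same premise is what \rn{Conv}
requires, which is why Soundness needs no subject reduction theorem.

The separate ingredients are known. Confluence of raw terms is used in
the original metatheory of \LF\ \cite{HHP93}, and the proof in
Lemma~\ref{lem:cr} is Takahashi's version \cite{Tak95} of the argument
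of Tait and Martin-L\"of. Felty \cite{Fel91} gave a canonical
presentation of \LF\ whose application rule $\beta$-normalizes the result
type. Adding typing premises to support an induction, and then showing
them redundant, is a device used for instance by Harper and Pfenning
\cite{HP05}. Our contribution is to combine these so that the
composition lemma is no longer needed.

The treatment of locks is also borrowed. Honsell, Liquori, Maksimovi\'c
and Scagnetto \cite{HLMS17} read locks as abstractions and unlocks as
applications in order to translate derivations of \LLFP\ into \LF, and
Alessi et al.\ \cite{ACDHL19} define lock types as products in Coq. The
rule \rn{Open} is a canonical form of the unlock rule that M\"uller and
Rabe implemented in MMT \cite[Section~5]{MR19}. It also accepts guarded
unlocks that depend on variables bound inside the lock, and we do not
claim that it is the smallest possible correction.
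Theorem~\ref{thm:counter} shows that some correction is necessary. That
theorem concerns the rules of \cite{HLMS15}; we have not checked it
against the journal version \cite{HLMS18}.

\end{document}
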